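\documentclass[reqno,letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{\mathbf 1}
\newcommand{\mx}[1]{\mathbf{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title{Convex concentration, and the failure of mollified log-Sobolev inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random vector with independent bounded coordinates concentrates convex Lipschitz functions, and it satisfies a dimension-free log-Sobolev inequality once Gaussian noise is added. We show that, without independence, the first property does not imply the second. For every $t>0$ and all sufficiently large $d$, we construct a vector in $\{-1,0,1\}^d$ that has convex concentration with a universal constant, but whose Poincar\'e constant after adding Gaussian noise of variance $t$ is exponential in $d$. The exponential bound of Kemp and Zimmermann therefore has the right order even under convex concentration. A companion example has Poincar\'e constant at least $c\sqrt{\log d}/\log\log d$ after the addition of \emph{any} independent noise. Within a class of vectors that contains these examples, the variance of Gaussian noise needed to concentrate all Lipschitz functions is of order exactly $\sqrt{\log d}$. The examples are built by hiding a pattern on the ladder epochs of a simple random walk.
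\end{abstract}

\section{Introduction}

Concentration for the spectrum of a random matrix is usually deduced from one of two hypotheses on the vector $\mx X\in\R^d$ of its entries. Both appear in the work of Guionnet and Zeitouni \cite{GZ}.
\begin{itemize}
\item A \emph{log-Sobolev inequality}: $\Ent f(\mx X)^2\le c\,\E|\nabla f(\mx X)|^2$ for smooth $f$. It concentrates every Lipschitz function, but it fails for discrete laws.
\item \emph{Convex concentration}: for every convex $1$-Lipschitz $\phi$ and every $r\ge0$,
\begin{equation}\label{e.CC}
\P(|\phi(\mx X)-\E\phi(\mx X)|\ge r)\le 2e^{-r^2/K^2}.
\end{equation}
By Talagrand's theorem \cite{Ta95}, this holds for independent bounded coordinates. It also holds for many dependent vectors; see \cite{MS,Ad}.
\end{itemize}
A close relative of \eqref{e.CC} is the \emph{convex log-Sobolev inequality} of Ledoux \cite{Le96}: for smooth convex $\phi$,
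\begin{equation}\label{e.CLSI}
\Ent e^{\phi(\mx X)}\le K^2\,\E\big[|\nabla\phi(\mx X)|^2e^{\phi(\mx X)}\big].
\end{equation}

Zimmermann \cite{Zi13} found a way to use the first hypothesis for discrete entries. One replaces $\mx X$ by the \emph{mollified} vector $\mx X+\sqrt t\,\mx Z$, where $\mx Z$ always denotes an independent standard normal vector. For independent bounded coordinates, the mollified vector satisfies a log-Sobolev inequality whose constant does not depend on $d$. Kemp and Zimmermann \cite{KZ} allowed arbitrary dependence. For $|\mx X|\le R$ and $0<t\le R^2$, they obtained the constant
\begin{equation}\label{e.KZ}
289R^2\exp(20d+5R^2/t).
\end{equation}
They applied it to $N\times N$ matrices whose entries split into independent sets of size $o(\log N)$. The term $20d$ was removed by Chen, Chewi and Niles-Weed \cite{CCN}, following \cite{BGMZ}. On the cube $[-1,1]^d$, however, $R^2=d$, and all of these bounds are exponential in $d$. Meanwhile, Polaczyk \cite{Po} used convex concentration to reach independent sets of size $o(N^2)$.

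This suggests asking how the two hypotheses are related: \emph{does convex concentration imply a dimension-free mollified log-Sobolev inequality?} We have not seen the question in print, but there is evidence in its favor. The obvious examples forcing exponential growth in \eqref{e.KZ}, such as a vector of equal signs, violate \eqref{e.CC}. Talagrand's example \cite{Ta88} of a nonconvex Lipschitz function on $\{0,1\}^d$ with fluctuations $d^{1/4}$ relies on discreteness, and disappears after mollification. Adamczak \cite{Ad} showed that \eqref{e.CC} gives Gaussian-type bounds for all quadratic forms, convex or not. For log-concave laws, subgaussian linear marginals already imply a dimension-free log-Sobolev inequality \cite{OAI}.

Our main theorem gives a negative answer, with the largest possible rates of failure. Write $C_P(\mx Y)$ for the best constant in the Poincar\'e inequality $\Var f(\mx Y)\le C_P\,\E|\nabla f(\mx Y)|^2$. Any log-Sobolev constant of $\mx Y$ is at least $2C_P(\mx Y)$. Throughout, $c,C,C_0,C_1,\ldots$ are positive universal constants, and $c,C$ may change from line to line.

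\begin{theorem}\label{t.main}
There are universal constants $K,C,c$ with the following property. Let $t>0$, put $\kappa=e^{-C(1+t)^2}$, and let $d\ge1/\kappa$.
\begin{itemize}
\item[(1)] There is a random vector $\mx X$ in $\{-1,0,1\}^d$ that satisfies \eqref{e.CC} and \eqref{e.CLSI}, and for which
\[ C_P(\mx X+\sqrt t\,\mx Z)\ge e^{\kappa d}. \]
\item[(2)] There is a random vector $\mx X$ in $\{-1,0,1\}^d$ that satisfies \eqref{e.CC} and \eqref{e.CLSI}, and there are sets $A_0,A_1\subset\R^d$, such that
\[ \P(\mx X+\sqrt t\,\mx Z\in A_i)\ge c\quad(i=0,1),\qquad \mathrm{dist}(A_0,A_1)\ge\kappa d^{1/4}. \]
\end{itemize}
\end{theorem}

For fixed $t$, both rates are optimal. Part (1) matches \eqref{e.KZ}, up to the constant in the exponent. The power $d^{1/4}$ in part (2) is the largest that \eqref{e.CC} allows on the cube (Remark \ref{r.quarter}). The argument of \cite{KZ} needs a log-Sobolev constant that is $o(N^2)$. Part (1) thus shows that it cannot pass beyond independent sets of logarithmic size, even if each set is assumed to have convex concentration.

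One might hope that a different mollifier, chosen to suit $\mx X$, would do better. Our second theorem shows that none gives a dimension-free inequality.

\begin{theorem}\label{t.any}
For all sufficiently large $d$, each of the following properties holds for some random vector $\mx X$ in $\{-1,0,1\}^d$ that satisfies \eqref{e.CC} and \eqref{e.CLSI} with a universal constant.
\begin{itemize}
\item[(1)] For every random vector $\mx W$ independent of $\mx X$,
\[ C_P(\mx X+\mx W)\ge c\,\frac{\sqrt{\log d}}{\log\log d}. \]
\item[(2)] There is a polynomial $f$ of degree four with
\[ \Var f(\mx X)\ge c\log d\,\sum_{j=1}^4|\E\nabla^jf(\mx X)|^2, \]
where $|\cdot|$ is the Hilbert--Schmidt norm.
\end{itemize}
\end{theorem}

Under a log-Sobolev inequality, the variance of a polynomial is at most a dimension-free multiple of $\sum_j|\E\nabla^jf(\mx X)|^2$; see Adamczak and Wolff \cite{AW}. By \cite{Ad}, the same holds under \eqref{e.CC} in degree two. Part (2) shows that this fails in degree four.

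All of our examples belong to one class. Let $\lambda$ be the uniform measure on $\{-1,1\}^d$, and order vectors coordinatewise. We call $\mx X$ \emph{sandwiched} if $X_i=\epsilon_i(1+\xi_i)/2$, where $\epsilon\sim\lambda$ is independent of $\xi\in\{-1,1\}^d$, and there is a coupling $\xi^-\le\xi\le\xi^+$ in $\{-1,1\}^d$ with
\begin{equation}\label{e.sand}
\Law(\xi^-)=\lambda,\qquad \Law(\xi^+)\le2\lambda,\qquad \Law(\xi)\ge\tfrac12\lambda.
\end{equation}
We write $\mx X^0$ for the sandwiched vector with $\xi\sim\lambda$; its coordinates are i.i.d. For this class we can determine how much Gaussian noise is needed.

\begin{theorem}\label{t.upper}
Let $d\ge8$, let $\mx X$ be sandwiched, and let $t\ge C\sqrt{\log d}$. Then every $1$-Lipschitz $f\colon\R^d\to\R$ satisfies
\[ \P\big(|f(\mx X+\sqrt t\,\mx Z)-\E f(\mx X^0+\sqrt t\,\mx Z)|\ge r\big)\le2e^{-r^2/8t},\qquad r\ge0. \]
\end{theorem}

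In the other direction, suppose that $d$ is large and $t\le c\sqrt{\log d}$. Then Theorem \ref{t.main}(2) gives a sandwiched vector for which $\mathrm{dist}(\cdot,A_0)$ fluctuates by $d^{1/8}$ after mollification. So the threshold has order exactly $\sqrt{\log d}$.

\begin{remark}
\begin{itemize}
\item[(1)] Theorem \ref{t.upper} concerns sandwiched vectors only. We do not determine the threshold for general vectors satisfying \eqref{e.CC}.
\item[(2)] The construction uses three values for each coordinate. We do not know whether there are such examples on $\{-1,1\}^d$, or whether Theorem \ref{t.any}(2) holds in degree three.
\item[(3)] Independence of $\mx W$ matters in Theorem \ref{t.any}. By van Handel's comparison theorem \cite{vH} and Strassen's theorem, a centered subgaussian vector can be turned into a Gaussian of comparable variance by adding noise with $\E[\mx W\,|\,\mx X]=0$.
\end{itemize}
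\end{remark}

The idea is as follows. Convex functions cannot tell a sandwiched vector from $\mx X^0$, however the disagreement between $\xi^-$ and $\xi^+$ is resolved. We couple $\xi^-$ and $\xi^+$ so that they disagree on consecutive ladder epochs of a random walk, and we write a fixed pattern on those epochs. The pattern is then detectable through the noise.

The coupling moves along the symmetric chains of Greene and Kleitman \cite{GK}. The detection problem is the ``random coin tossing'' of Harris and Keane \cite{HK}; see also \cite{LPP}. The scale $e^{C/\rho^2}$ at which a bias $\rho$ becomes visible is familiar from marginally relevant pinning models. So is the device of testing with a single multilinear statistic, which we take from Giacomin, Lacoin and Toninelli \cite{GLT} and Berger and Lacoin \cite{BL}. We prove the quantitative statements that we need. Section \ref{s.sand} contains the construction, Section \ref{s.LSI} proves Theorems \ref{t.main} and \ref{t.any}, and Section \ref{s.upper} proves Theorem \ref{t.upper}.

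\section{Sandwiched Vectors with Ladder Correlations}\label{s.sand}

\subsection{Talagrand's Approach to Concentration}

We use the following two classical results; see \cite{Ta95,Le96} and \cite[Ch.~9]{OD}.

\begin{theorem}[Talagrand, Ledoux]\label{t.TL}
A random vector with independent coordinates in $[-1,1]$ satisfies \eqref{e.CC} and \eqref{e.CLSI} with a universal constant.
\end{theorem}

\begin{lemma}[Bonami]\label{l.Bonami}
Write $x_I=\prod_{i\in I}x_i$. If $f=\sum_Ic_Ix_I$ and $p\ge2$, then $\|f\|_{L^p(\lambda)}^2\le\sum_I(p-1)^{|I|}c_I^2$.
\end{lemma}

\begin{proposition}\label{p.sand}
Every sandwiched vector satisfies \eqref{e.CC} and \eqref{e.CLSI} with a universal constant.
\end{proposition}

\begin{proof}
For a convex function $\phi$, put $\bar\phi(\xi)=\E[\phi(\mx X)\,|\,\xi]$. Raising $\xi_i$ from $-1$ to $1$ replaces the coordinate $0$ by an independent symmetric sign. By Jensen's inequality, $\bar\phi$ is therefore increasing. Also, $\mx X$ has independent coordinates conditionally on $\xi$.

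Suppose that $\phi$ is also $1$-Lipschitz, and let $m=\E\phi(\mx X^0)$. Theorem \ref{t.TL}, applied conditionally on $\xi$, shows that $\phi(\mx X)-\bar\phi(\xi)$ is subgaussian with a universal constant. Applied to $\mx X^0$, together with Jensen's inequality, it shows the same for $\bar\phi-m$ under $\lambda$. Since $\bar\phi(\xi^-)\le\bar\phi(\xi)\le\bar\phi(\xi^+)$, condition \eqref{e.sand} gives
\[ \P(|\bar\phi(\xi)-m|\ge r)\le3\lambda(|\bar\phi-m|\ge r). \]
This proves \eqref{e.CC}.

Now let $\phi$ be smooth and convex. The function $\Psi(\xi)=\E[e^{\phi(\mx X)}|\,\xi]$ is increasing, and
\[ \Ent e^{\phi(\mx X)}=\E\Ent(e^{\phi(\mx X)}|\,\xi)+\Ent\Psi(\xi). \]
Theorem \ref{t.TL} bounds the first term as required. For the second, put $b=\int\Psi\,d\lambda$ and $H(v)=v\log(v/b)-v+b$. Then $\Ent\Psi(\xi)\le\E H(\Psi(\xi))$. Because $H$ is convex and nonnegative, $H(\Psi(\xi))\le H(\Psi(\xi^-))+H(\Psi(\xi^+))$. Hence
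\[ \Ent\Psi(\xi)\le3\Ent_\lambda\Psi\le3\Ent e^{\phi(\mx X^0)}\le C\,\E\big[|\nabla\phi(\mx X^0)|^2e^{\phi(\mx X^0)}\big]. \]
Finally, $\Law(\mx X^0)\le2\Law(\mx X)$ by \eqref{e.sand}, and \eqref{e.CLSI} follows.
\end{proof}

\subsection{The Construction}

Let $x_1,x_2,\ldots$ be independent fair signs, and let $S_n=x_1+\cdots+x_n$. Let $\tau_k$ be the first time that $S$ visits $-k$, with $\tau_0=0$, and let $\tau=\{\tau_1,\tau_2,\ldots\}$. The gaps $g_k=\tau_k-\tau_{k-1}$ are i.i.d. By time reversal and the ballot theorem,
\[ u_j:=\P(j\in\tau)=\P(S_1<0,\ldots,S_j<0)=2^{-j}\binom{j-1}{\lfloor(j-1)/2\rfloor}\asymp j^{-1/2}. \]
Likewise $\P(g_1>j)\le Cj^{-1/2}$. Consequently,
\begin{equation}\label{e.R}
\E g_1^{1/4}<\infty,\qquad c\log\ell\le R_\ell:=\sum_{j\le\ell}u_j^2\le C\log\ell\quad(\ell\ge2).
\end{equation}
The standard lower bound for binomial tails gives, for $1\le h\le n$,
\begin{equation}\label{e.tail}
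\P(\tau_h\le n)\ge\P(S_n\le-h)\ge c\,e^{-C_0h^2/n},
\end{equation}
where we may take $C_0\ge1$.

Fix an integer $1\le h\le d$ and a pattern $\sigma\in\{-1,1\}^d$. Put $x=(x_1,\ldots,x_d)$ and $a=a(x)=\max\{k:\tau_k\le d\}$. Let $\mathcal A$ be the event that $a\ge h$ and that an independent fair coin shows heads. Define
\[ D=\{\tau_{a-h+1},\ldots,\tau_a\}\ \text{ on }\mathcal A,\qquad D=\emptyset\ \text{ off }\mathcal A, \]
and
\begin{equation}\label{e.xi}
\xi_i=\begin{cases}\sigma_i,&i\in D,\\ x_i,&i\notin D.\end{cases}
\end{equation}
With an independent $\epsilon\sim\lambda$, put $X_i=\epsilon_i(1+\xi_i)/2$. We call this vector $\mx X^{h,\sigma}$.

\begin{lemma}\label{l.ladder}
The vector $\mx X^{h,\sigma}$ is sandwiched. Moreover, for every $\mathcal G\subset\N^h$,
\begin{equation}\label{e.exch}
\P\big(\mathcal A,\ (g_{a-h+1},\ldots,g_a)\in\mathcal G\big)=\tfrac12\,\P\big(\tau_h\le d,\ (g_1,\ldots,g_h)\in\mathcal G\big).
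\end{equation}
\end{lemma}

\begin{proof}
Note that $x_i=-1$ for $i\in D$. Take $\xi^-=x$ and $\xi^+=x+2\cdot\1_D$. Then $\xi^-\le\xi\le\xi^+$. All three vectors agree when the coin shows tails, so $\Law(\xi)\ge\frac12\lambda$.

For $a(x)\ge1$, let $Ux$ be obtained by changing step $\tau_a$ from $-1$ to $1$. The new path is unchanged before time $\tau_a$, where its minimum is $-a+1$, attained at time $\tau_a-1$. From time $\tau_a$ to time $d$, it is at least $-a+2$. Thus $a(Ux)=a(x)-1$, and the earlier ladder epochs are unchanged. The altered step is the one following the last minimum of the new path, so $U$ is injective. On $\mathcal A$ we have $\xi^+=U^hx$, and off $\mathcal A$ we have $\xi^+=x$. Therefore $\Law(\xi^+)\le2\lambda$.

For each $k\ge h$, the event $\{a=k\}=\{\tau_k\le d<\tau_k+g_{k+1}\}$ is invariant under permutations of $g_1,\ldots,g_k$. Move the last $h$ of these gaps to the front, and sum over $k$. This gives \eqref{e.exch}.
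\end{proof}

\section{Mollified Log-Sobolev Inequalities under Convex Concentration}\label{s.LSI}

\subsection{Detecting a Planted Renewal Set}

For $0<\rho\le1$, let $\P_\rho$ denote the following law. First sample $\tau$. Given $\tau$, let $\zeta_1,\zeta_2,\ldots$ be independent signs, with mean $\rho$ on $\tau$ and mean $0$ off $\tau$. We want to distinguish $\zeta$ from fair coin tosses, without seeing $\tau$. In this subsection, $\lambda$ denotes uniform measure on words of the appropriate length.

The first step is a local test. It rarely succeeds, but it succeeds far more often under $\P_\rho$ than under $\lambda$. Put $q_0=1/(8\,\E g_1^{1/4})\le1/8$.

\begin{lemma}\label{l.local}
There are an integer $L$, a set $\mathcal E\subset\{-1,1\}^L$, and a number $q$ with $e^{-C/\rho^2}\le q\le q_0/L$, such that
\[ \P_\rho\big((\zeta_1,\ldots,\zeta_L)\in\mathcal E\big)\ge q,\qquad\lambda(\mathcal E)\le q^{17}. \]
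\end{lemma}

\begin{proof}
Let $\ell=\lceil e^{C_1/\rho^2}\rceil$, where $C_1$ will be chosen large. Put $L=\ell^2$, $k=\lceil\log\ell\rceil$ and $\Gamma=\rho^2R_\ell$. By \eqref{e.R}, we have $\Gamma\ge cC_1$ and $\rho^2R_L\le C_2\Gamma$, with $C_2\ge1$ independent of $C_1$. We may assume that $\Gamma\ge2$.

The density of $(\zeta_1,\ldots,\zeta_L)$ with respect to $\lambda$ is
\[ \mathcal L=\sum_{I\subset\{1,\ldots,L\}}\rho^{|I|}\,\P(I\subset\tau)\,\zeta_I. \]
For $I=\{i_1<\cdots<i_j\}$ and $i_0=0$, we have $\P(I\subset\tau)=\prod_lu_{i_l-i_{l-1}}$. Let $\mathcal L_j$ be the homogeneous part of $\mathcal L$ of degree $j$, and let $V_j=\|\mathcal L_j\|_{L^2(\lambda)}^2$. Summing over the gaps of $I$, and using $k\ell\le L$, we obtain
\[ V_j\le(\rho^2R_L)^j\le(C_2\Gamma)^j,\qquad V_k\ge\Gamma^k. \]

Take $\mathcal E=\{\mathcal L_k\ge V_k/2\}$. Chebyshev's inequality gives $\lambda(\mathcal E)\le4\Gamma^{-k}$. Under $\P_\rho$, the mean of $\mathcal L_k$ is $V_k$. Since $\mathcal L_k^2$ has degree at most $2k$, the Cauchy--Schwarz inequality and Lemma \ref{l.Bonami} give
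\[ \E_\rho\mathcal L_k^2\le\|\mathcal L_k\|_{L^4(\lambda)}^2\Big(\sum_{j\le2k}V_j\Big)^{1/2}\le3^kV_k\cdot2(C_2\Gamma)^k\le2(3C_2)^kV_k^2. \]
By the Paley--Zygmund inequality, $\P_\rho(\mathcal E)\ge\frac18(3C_2)^{-k}$.

Since $L\le e^{2k}$, there is a constant $C_3$, independent of $C_1$, such that $q:=e^{-C_3k}$ is at most both $\frac18(3C_2)^{-k}$ and $q_0/L$. Now fix $C_1$ so large that $\Gamma\ge4e^{17C_3}$. Then $\lambda(\mathcal E)\le q^{17}$. Finally $k\le C/\rho^2$, which gives the lower bound on $q$.
\end{proof}

We next string together many local successes. The possible arrangements of these successes have bounded entropy per success, and this makes the error exponentially small.

\begin{proposition}\label{p.detect}
There is a number $\alpha\ge e^{-C/\rho^2}$ with the following property. For each $h\ge1$ there is a set $\mathcal T$ of finite words of signs, closed under adding letters at either end, such that for every $d\ge1$,
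\[ \lambda\big(\mathcal T\cap\{-1,1\}^d\big)\le8d\,e^{-\alpha h},\qquad\P_\rho\big((\zeta_1,\ldots,\zeta_{\tau_h})\notin\mathcal T\big)\le16\,e^{-\alpha h}. \]
\end{proposition}

\begin{proof}
Take $L,\mathcal E,q$ from Lemma \ref{l.local}. Put $\alpha=q^2$, $M=\lfloor h/L\rfloor$ and $m=\lfloor qM/8\rfloor$. Since $q\le1/(8L)$, we have $m\ge\alpha h-2$.

Say that a word belongs to $\mathcal T$ if there are integers $0\le v_0<\cdots<v_m$ such that
\begin{itemize}
\item the windows $(v_j,v_j+L]$ are disjoint and lie within the word, and each one carries a subword in $\mathcal E$;
\item $\prod_{j=1}^m(v_j-v_{j-1})\le q^{-8m}$.
\end{itemize}
In a word of length $d$, the number of sequences $(v_j)$ that satisfy the second condition is at most
\[ d\,q^{-16m}\Big(\sum_{n\ge1}n^{-2}\Big)^m\le d\,(2q^{-16})^m. \]
Disjoint windows are independent under $\lambda$. Hence $\lambda(\mathcal T\cap\{-1,1\}^d)\le d(2q)^m\le de^{-m}$, which is the first bound.

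Under $\P_\rho$, let trial $j\ge0$ be the stretch $(\tau_{jL},\tau_{(j+1)L}]$. Its length is at least $L$. Call the trial a success if its first $L$ letters form a word in $\mathcal E$. By the renewal property, the trials are i.i.d., with success probability $q'\ge q$. The first $M$ trials lie in $(0,\tau_h]$. By the Chernoff bound, they include more than $qM/2\ge m$ successes, except with probability at most $e^{-qM/8}\le e^{-m}$.

Let $v_0<v_1<\cdots$ be the left endpoints of the successful trials. Each difference $v_j-v_{j-1}$ is the length of one success plus the lengths of a geometric number of failures, and these differences are i.i.d. Subadditivity of $v\mapsto v^{1/4}$ gives
\[ \E_\rho(v_1-v_0)^{1/4}\le\frac{\E\tau_L^{1/4}}{q'}\le\frac{L\,\E g_1^{1/4}}q\le\frac{q^{-2}}8. \]
By Markov's inequality, $\prod_{j=1}^m(v_j-v_{j-1})\le q^{-8m}$ except with probability at most $e^{-m}$. The total probability of failure is at most $2e^{-m}\le16e^{-\alpha h}$.
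\end{proof}

\subsection{The Proof of Theorem \ref{t.main}}

Proposition \ref{p.sand} and Lemma \ref{l.ladder} show that every $\mx X^{h,\sigma}$ satisfies \eqref{e.CC} and \eqref{e.CLSI}. It remains to choose $h$ and $\sigma$. We first show that the event $\mathcal A$ can be read off from the mollified vector.

\begin{lemma}\label{l.read}
Let $t>0$ and $1\le h\le d$. Put $\alpha=e^{-C_4(1+t)^2}$, where $C_4$ is any sufficiently large constant, and put $\varepsilon=24d\,e^{-\alpha h}$. There are a pattern $\sigma$ and a Borel set $B\subset\R^d$ such that the function
\[ F(y)=\P(y+\sqrt{1+t}\,\mx Z\in B) \]
satisfies $\E|F(\mx Y)-\1_{\mathcal A}|\le\varepsilon$, where $\mx Y=\mx X^{h,\sigma}+\sqrt t\,\mx Z$.
\end{lemma}

\begin{proof}
Put $s=1+2t$ and $\mx Y'=\mx X^{h,\sigma}+\sqrt s\,\mx Z$. Let $\psi(y)=1$ if $|y|>\sqrt s$, and let $\psi(y)=-1$ otherwise. For the moment, choose $\sigma\sim\lambda$ independently of everything else, and define
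\[ \zeta_i=\sigma_i\,\psi(Y'_i),\qquad1\le i\le d. \]
Condition on the walk and on the coin. Then the $\zeta_i$ are independent. For $i\notin D$, the variable $Y_i'$ does not depend on $\sigma_i$, so $\zeta_i$ is a fair sign. For $i\in D$ we have $\xi_i=\sigma_i$, so $\zeta_i$ has mean
\[ \rho=G(s^{-1/2})-G(0),\qquad\text{where }G(v)=\P(|v+Z_1|>1). \]
If $\varphi$ is the standard normal density, then $G'(v)=\varphi(1+v)(e^{2v}-1)\ge2v\varphi(2)$ on $[0,1]$. Thus $\rho\ge\varphi(2)/s$.

Take $\mathcal T$ from Proposition \ref{p.detect} for this $\rho$. Its bounds hold with our $\alpha$ once $C_4$ is large enough. Off $\mathcal A$ the word $\zeta$ is uniform, so
\[ \P(\mathcal A^c,\ \zeta\in\mathcal T)\le8d\,e^{-\alpha h}. \]
On $\mathcal A$, consider the subword of $\zeta$ indexed by $(\tau_{a-h},\tau_a]$. By \eqref{e.exch}, its law on $\mathcal A$ is dominated by the law of $(\zeta_1,\ldots,\zeta_{\tau_h})$ under $\P_\rho$. Since $\mathcal T$ is closed under extension,
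\[ \P(\mathcal A,\ \zeta\notin\mathcal T)\le16\,e^{-\alpha h}. \]
Hence there is a fixed $\sigma$ for which these two probabilities sum to at most $\varepsilon$. Put $B=\{y:(\sigma_i\psi(y_i))_{i\le d}\in\mathcal T\}$. Since $s=t+(1+t)$, we obtain
\[ \E|F(\mx Y)-\1_{\mathcal A}|=\P\big(\1_B(\mx Y')\ne\1_{\mathcal A}\big)\le\varepsilon.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Use the notation of Lemma \ref{l.read}, and set $\kappa=\alpha^4$. The hypothesis $d\ge1/\kappa$ says that $\alpha\ge d^{-1/4}$. By enlarging $C_4$, we may assume that $1/\alpha$ and $d$ exceed any given universal constant. Put $p=\P(\mathcal A)$. By \eqref{e.tail} and \eqref{e.exch},
\[ c\,e^{-C_0h^2/d}\le p\le\tfrac12. \]

(1) Take $h=\lfloor\alpha d/(2C_0)\rfloor$. Then $p\ge ce^{-\alpha h/2}$. Since $\alpha^2d\ge\sqrt d$,
\[ \frac p{8\varepsilon}\ge\frac cd\,e^{\alpha h/2}\ge\frac cd\,e^{c\alpha^2d}\ge e^{\kappa d}. \]
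In particular $\varepsilon\le p/8$. Since $0\le F\le1$, the triangle inequality in $L^2$ gives
\[ \sqrt{\Var F(\mx Y)}\ge\sqrt{p/2}-\sqrt\varepsilon\ge\sqrt{p/8}. \]
For a unit vector $e$, differentiating the Gaussian density gives
\[ \langle\nabla F(y),e\rangle=(1+t)^{-1/2}\,\mathrm{Cov}\big(\1_B(y+\sqrt{1+t}\,\mx Z),\langle\mx Z,e\rangle\big). \]
So $|\nabla F|^2\le F(1-F)$, and therefore
\[ \E|\nabla F(\mx Y)|^2\le\E|F(\mx Y)-\1_{\mathcal A}|\le\varepsilon. \]
It follows that $C_P(\mx Y)\ge p/(8\varepsilon)\ge e^{\kappa d}$.

(2) Take $h=\lfloor\sqrt d\rfloor$. Then $p\ge c$. Also $\alpha h\ge d^{1/4}/2$, so $\varepsilon\le e^{-\alpha h/2}$. Define
\[ A_0=\{F\le\sqrt\varepsilon\},\qquad A_1=\{F\ge1-\sqrt\varepsilon\}. \]
By Markov's inequality, each set contains $\mx Y$ with probability at least $p-\sqrt\varepsilon\ge p/2$.

Let $y_0\in A_0$ and $y_1\in A_1$. The set $B$ shows that the Gaussian laws with means $y_0,y_1$ and covariance $(1+t)I$ are at total variation distance at least $1-2\sqrt\varepsilon$. This means that
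\[ \P\Big(Z_1>\frac{|y_0-y_1|}{2\sqrt{1+t}}\Big)\le\sqrt\varepsilon. \]
Hence $|y_0-y_1|\ge c\sqrt{\log(1/\varepsilon)}\ge c\sqrt{\alpha h}\ge\kappa d^{1/4}$.
\end{proof}

\begin{remark}\label{r.quarter}
Here is the standard argument showing that $d^{1/4}$ cannot be exceeded. Suppose that $\mx X\in[-1,1]^d$ satisfies \eqref{e.CC}, and that $f$ is $1$-Lipschitz. Put $f_s(x)=\sup_y\{f(y)-|x-y|^2/2s\}$, so that $f\le f_s\le f+s/2$. The functions $f_s+|x|^2/2s$ and $|x|^2/2s$ are convex. On the cube they are $(1+\sqrt d/s)$-Lipschitz, and they have convex extensions from the cube with the same Lipschitz constant. Taking $s=d^{1/4}$ gives $\Var f(\mx X)\le C(1+K)^2\sqrt d$. Apply this to $x\mapsto\E f(x+\sqrt t\,\mx Z)$, and use the Gaussian Poincar\'e inequality. The result is
\[ \Var f(\mx X+\sqrt t\,\mx Z)\le t+C(1+K)^2\sqrt d. \]
\end{remark}

\subsection{The Proof of Theorem \ref{t.any}}

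For a sandwiched vector, define
\[ \Lambda_k=\sum_{|I|=k}(\E\xi_I)^2. \]
We show that $\Lambda_k$ can be large, and then that a good mollifier would force it to be small.

\begin{lemma}\label{l.weight}
Let $d$ be large, and put $h=\lfloor\sqrt d\rfloor$ and $\ell=\lfloor d^{1/4}\rfloor$. For each $2\le k\le\ell/2$, there is a pattern $\sigma$ such that $\mx X^{h,\sigma}$ satisfies $\Lambda_k\ge c\,(c\log d)^{k-1}$.
\end{lemma}

\begin{proof}
By \eqref{e.xi}, $\xi_i=x_i+(1+\sigma_i)\1_{\{i\in D\}}$. So $\E\xi_I$ is a multilinear polynomial in $\sigma$, in which $\sigma_I$ has coefficient $\P(I\subset D)$. Averaging over $\sigma\sim\lambda$ and using Parseval's identity, we find a pattern with
\[ \Lambda_k\ge\sum_{|I|=k}\P(I\subset D)^2. \]
For $I=\{i_1<\cdots<i_k\}$, put $w(I)=\prod_{l=2}^ku_{i_l-i_{l-1}}$ if all of these $k-1$ gaps are at most $\ell$. Put $w(I)=0$ otherwise. Then $\sum_{I\subset\{1,\ldots,d\}}w(I)^2\le dR_\ell^{k-1}$. Since $w$ is translation invariant, \eqref{e.exch} gives
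\[ \sum_Iw(I)\,\P(I\subset D)=\tfrac12\,\E\Big[\1_{\{\tau_h\le d\}}\sum_{I\subset\{\tau_1,\ldots,\tau_h\}}w(I)\Big]. \]

Fix $1\le j\le h/2$ and gaps $n_2,\ldots,n_k\le\ell$. Their sum is at most $h/2\le d/3$. Consider the event that
\begin{itemize}
\item $\tau_j\le d/3$;
\item all the points $\tau_j+n_2+\cdots+n_l$, for $2\le l\le k$, lie in $\tau$;
\item the next $h$ gaps of $\tau$ after the last of these points sum to at most $d/3$.
\end{itemize}
By the renewal property and \eqref{e.tail}, this event has probability at least $c\prod_lu_{n_l}$. On it, $\tau_h\le d$, and all $k$ points lie in $\{\tau_1,\ldots,\tau_h\}$. Summing over $j$ and the gaps gives
\[ \sum_Iw(I)\,\P(I\subset D)\ge c\,hR_\ell^{k-1}. \]
By the Cauchy--Schwarz inequality, $\Lambda_k\ge c\,(h^2/d)R_\ell^{k-1}$. Now use \eqref{e.R}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.any}]
Let $\mx X$ be the vector given by Lemma \ref{l.weight}. Put $c_I=\E\xi_I/\sqrt{\Lambda_k}$, and define the polynomial
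\[ f(y)=\sum_{|I|=k}c_I\prod_{i\in I}(2y_i^2-1). \]
Since $2X_i^2-1=\xi_i$, we have $\E f(\mx X)=\sqrt{\Lambda_k}$. Under $\mx X^0$, the expected derivative of a product over $I$ vanishes unless each variable in $I$ is differentiated exactly twice. Hence
\begin{equation}\label{e.deriv}
\E\nabla^jf(\mx X^0)=0\quad(0\le j<2k),\qquad|\nabla^{2k}f|^2=8^k(2k)!
\end{equation}
for the constant tensor $\nabla^{2k}f$. (Derivatives of order $2k$ that do not have this form vanish identically.)

(1) Suppose that $\mx Y=\mx X+\mx W$ has a finite Poincar\'e constant $P$. Then $\mx Y$ has exponential moments, and so does $\mx W$. By truncation, the Poincar\'e inequality applies to polynomials. Let $\mx Y^0=\mx X^0+\mx W$, with independent summands. Since $\Law(\mx Y^0)\le2\Law(\mx Y)$, every polynomial $G$ satisfies $|\E G(\mx Y)-\E G(\mx Y^0)|^2\le2\Var G(\mx Y)$. Therefore
\begin{equation}\label{e.iter}
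\|G(\mx Y)\|_2\le|\E G(\mx Y^0)|+3\sqrt P\,\|\nabla G(\mx Y)\|_2.
\end{equation}
By Minkowski's inequality, the same holds for tensor-valued polynomials.

The map $F\mapsto\E F(\cdot+\mx W)$ preserves the top-degree part of a polynomial, so it is invertible on polynomials of degree at most $2k$. Choose $F$ with $\E F(\cdot+\mx W)=f$. Then $\E\nabla^jF(\mx Y^0)=\E\nabla^jf(\mx X^0)$ for all $j$. Apply \eqref{e.iter} to $F,\nabla F,\ldots,\nabla^{2k-1}F$ in turn, and use \eqref{e.deriv}:
\[ \sqrt{\Lambda_k}=\E F(\mx Y)\le(9P)^k\big(8^k(2k)!\big)^{1/2}\le(CPk)^k. \]
Take $k=\lceil\log\log d\rceil$. Lemma \ref{l.weight} gives $(CPk)^2\ge c(\log d)^{1-1/k}\ge c\log d$, which is the claim.

(2) Take $k=2$. Since $\Law(\mx X^0)\le2\Law(\mx X)$ and $\E f(\mx X^0)=0$,
\[ 2\Var f(\mx X)\ge(\E f(\mx X))^2=\Lambda_2\ge c\log d. \]
It remains to bound the expected derivatives by a constant. Those of orders one and three vanish by the symmetry of the signs, and the fourth derivative is bounded by \eqref{e.deriv}. The matrix $\E\nabla^2f(\mx X)$ is diagonal, with entries $4\sum_{j\ne i}c_{\{i,j\}}\E\xi_j$. We have $0\le\E\xi_j\le\E\xi_j^+$, and Bessel's inequality with \eqref{e.sand} gives $\sum_j(\E\xi_j^+)^2\le2$. So $|\E\nabla^2f(\mx X)|^2\le64$.
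\end{proof}

\section{Mollification with Variance $\sqrt{\log d}$}\label{s.upper}

In this section $\mx X$ is an arbitrary sandwiched vector, and $d\ge8$. Let
\[ \Delta=\{i:\xi_i\ne\xi_i^-\},\qquad P_J=\P(J\subset\Delta). \]
The proof of Theorem \ref{t.upper} rests on the fact that $\Delta$ cannot be much more clustered than the ladder set.

\begin{lemma}\label{l.spread}
For every $k\ge1$, we have $\sum_{|J|=k}P_J^2\le(4e^3\log d)^k$.
\end{lemma}

\begin{proof}
Put $p=k\log d\ge2$. For a vector $b$ with nonnegative entries,
\[ 0\le2\sum_{i\in\Delta}b_i\le\langle b,\xi^+\rangle-\langle b,\xi^-\rangle. \]
Hence Lemma \ref{l.Bonami} and \eqref{e.sand} give
\begin{equation}\label{e.lin}
\Big\|\sum_{i\in\Delta}b_i\Big\|_p\le2\sqrt p\,|b|.
\end{equation}
For a nonnegative tensor $b$ of order $j$, let $A(b)$ be the sum of its entries over $\Delta^j$. We claim that
\begin{equation}\label{e.tensor}
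\|A(b)\|_{p/j}\le(2e\sqrt p)^j|b|,\qquad1\le j\le k.
\end{equation}
The case $j=1$ follows from \eqref{e.lin}. For $j\ge2$, let $b^{(i)}$ be the slice of $b$ with first index $i$. Omitting slices that vanish, we have
\[ A(b)\le\Big(\sum_{i\in\Delta}|b^{(i)}|\Big)\max_i\frac{A(b^{(i)})}{|b^{(i)}|}. \]
By \eqref{e.lin}, the first factor has $L^p$ norm at most $2\sqrt p\,|b|$. By induction, the second has $L^{p/(j-1)}$ norm at most $d^{(j-1)/p}(2e\sqrt p)^{j-1}$, and $d^{(j-1)/p}\le e$. H\"older's inequality now gives \eqref{e.tensor}.

Take $b_{i_1\cdots i_k}=\P(i_1,\ldots,i_k\in\Delta)$. Then $|b|^2=\E A(b)\le(2e\sqrt p)^k|b|$. Consequently,
\[ k!\sum_{|J|=k}P_J^2\le|b|^2\le(4e^2k\log d)^k, \]
and the lemma follows from $k^k\le e^kk!$.
\end{proof}

\begin{lemma}\label{l.chi}
If $0\le\varrho\le c/\sqrt{\log d}$, then $\sum_I\varrho^{2|I|}(\E\xi_I)^2\le2$.
\end{lemma}

\begin{proof}
By duality, it suffices to prove that $|\E f(\xi)|^2\le2$ whenever $f=\sum_I\varrho^{|I|}c_Ix_I$ with $\sum_Ic_I^2=1$. Since $\xi=\xi^-+2\cdot\1_\Delta$, Taylor's formula for multilinear polynomials gives
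\[ f(\xi)=\sum_{J\subset\Delta}2^{|J|}\,\partial_Jf(\xi^-). \]
Put $p=\log d$, and let $\beta=C_5\log d$, where $C_5$ will be chosen large. By H\"older's inequality,
\[ |\E f(\xi)|\le\sum_J2^{|J|}P_J^{1-1/p}\,\|\partial_Jf\|_{L^p(\lambda)}. \]
By Lemma \ref{l.Bonami},
\[ \sum_J\beta^{|J|}\|\partial_Jf\|_{L^p(\lambda)}^2\le\sum_Ic_I^2\varrho^{2|I|}\sum_{J\subset I}\beta^{|J|}p^{|I\setminus J|}=\sum_Ic_I^2\big(\varrho^2(\beta+p)\big)^{|I|}. \]
This is at most $1$ provided that $\varrho^2(\beta+p)\le1$.

Let $|J|=k\ge1$. Considering separately the cases $P_J\ge d^{-k}$ and $P_J<d^{-k}$, we find that $P_J^{2-2/p}\le e^{2k}(P_J^2+d^{-2k})$. The Cauchy--Schwarz inequality and Lemma \ref{l.spread} therefore give
\[ |\E f(\xi)|^2\le\sum_J(4/\beta)^{|J|}P_J^{2-2/p}\le1+\sum_{k\ge1}\Big(\frac{C\log d}\beta\Big)^k. \]
Choose $C_5$ so that the right side is at most $2$. Then choose $c$ so that $\varrho^2(\beta+p)\le1$.
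\end{proof}

\begin{proof}[Proof of Theorem \ref{t.upper}]
Put $\mx Y=\mx X+\sqrt t\,\mx Z$ and $\mx Y^0=\mx X^0+\sqrt t\,\mx Z$. We may assume that $t\ge2$. Let $p_\pm$ be the density of $Y_i$ given $\xi_i=\pm1$, and let $\chi=(p_+-p_-)/(p_++p_-)$. The variables $\chi(Y_i^0)$ are i.i.d.\ and centered, with variance
\[ \varrho^2=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac12\Big(\int\frac{p_+^2}{p_-}-1\Big)=\frac{\cosh(1/t)-1}2\le\frac1{t^2}. \]
The density of $\mx Y$ with respect to the law of $\mx Y^0$ is
\[ y\mapsto\E\prod_i\big(1+\xi_i\chi(y_i)\big). \]
Its squared $L^2$ norm is $\sum_I\varrho^{2|I|}(\E\xi_I)^2$. For $t\ge C\sqrt{\log d}$, this is at most $2$ by Lemma \ref{l.chi}. Hence every Borel set $A$ satisfies
\begin{equation}\label{e.compare}
\P(\mx Y\in A)\le\big(2\,\P(\mx Y^0\in A)\big)^{1/2}.
\end{equation}

The coordinates of $\mx Y^0$ are independent. Write $e^{-V}$ for their common density. Then
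\[ V''(y)=\frac1t-\frac{\Var(X_1^0\,|\,Y_1^0=y)}{t^2}\ge\frac1{2t}. \]
By the Bakry--\'Emery criterion and the Herbst argument \cite[Ch.~5]{BGL}, every $1$-Lipschitz $f$ satisfies
\[ \P\big(|f(\mx Y^0)-\E f(\mx Y^0)|\ge r\big)\le2e^{-r^2/4t}. \]
Combining this with \eqref{e.compare} completes the proof.
\end{proof}

\end{document}
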